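# Subspace Clustering in Polynomial Time without Affinity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $K$ unknown $r$-dimensional subspaces of $\mathbb R^d$ from unlabeled points drawn uniformly from their unit spheres. Known algorithms whose cost is polynomial in both $d$ and $K$ restrict the arrangement, usually through a bound on the pairwise affinities. We prove that no such restriction is needed. Our algorithm recovers any collection of distinct $r$-dimensional subspaces exactly. Its sample size and running time are polynomial in $d$, in the inverse of the smallest cluster weight, and in the logarithm of the inverse separation. The result holds for every $r<d$. Even for hyperplanes, the best published bound that we know is quasi-polynomial in $K$.

## 1 Introduction

Subspace clustering is the task of grouping points that lie on a union of linear subspaces. It is a standard model for motion trajectories and face images (Vidal et al., 2005; Elhamifar and Vidal, 2013). Much of its theory uses the semi-random model of Soltanolkotabi and Candès (2012), in which the subspaces are fixed and the points are uniform on their unit spheres.

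In this model any collection of distinct subspaces can be identified from few points by exhaustive search. In this paper, we ask whether it can also be identified efficiently: is there an algorithm, polynomial in the dimension $d$ and the number of subspaces $K$, that succeeds on every arrangement?

Existing results give up one of these two requirements. Let $P_k$ be the projection onto the $k$th subspace. The guarantees for sparse subspace clustering (Soltanolkotabi and Candès, 2012), thresholding (Heckel and Bölcskei, 2015) and $K$-subspaces (Wang et al., 2022) need the affinities $\|P_kP_l\|_F/\sqrt r$ to stay away from one, and often to tend to zero. Hardt and Moitra (2013) need a subspace to contain more than a fraction $r/d$ of the points. Chandra et al. (2024) need non-degeneracy conditions that hold for perturbed subspaces.

Methods that allow general arrangements are slower. Generalized PCA (Vidal et al., 2005) fits polynomials of degree $K$, and random sampling takes about $K^r$ trials (Arias-Castro and Wang, 2017). The sum-of-squares algorithms of Bakshi and Kothari (2021) and Anderson et al. (2024) are polynomial in $d$ for fixed $K$, but not polynomial in $K$. The closest results concern hyperplanes, that is, $r=d-1$. There, Chen et al. (2020) obtained subexponential dependence on $K$, and Diakonikolas and Kane (2020) obtained quasi-polynomial dependence.

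We answer the question affirmatively for every $r$. Our algorithm maintains a projection $P$ and a vector $\xi$, and controls
$$
\min_k\ \big\{\operatorname{tr}((I-P)P_k)+\|P_k\xi\|^2\big\}.
$$
It first reduces this quantity to logarithmic size. It then keeps it there while repeatedly doubling the length of $\xi$. The direction of $\xi$ thus becomes normal to one of the subspaces at a geometric rate.

Both steps use moment tensors of up to logarithmic order, which are too large to store. We compress them with the iterative projection technique of Liu and Li (2022), developed further by Diakonikolas and Kane (2024). That technique needs the moments of a positive measure on short vectors, which our data do not directly provide. The main observation is that a Gaussian reweighting around $P$ turns the Hermite moments of the data into the moments of such a measure.

In Section 3, we state the recovery guarantee (Theorem 1) and specialize it to the semi-random model and to hyperplanes (Corollaries 1 and 2). All proofs are in the appendices.

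## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$. Projections are orthogonal, and $P^\perp=I-P$. Two projections of equal rank satisfy $\operatorname{tr}(P^\perp P')=\frac12\|P-P'\|_F^2$. The letters $C,c$ denote positive absolute constants, not necessarily the same at each occurrence.

For a tensor $T$ of order $j$, let $T(v)=\sum T_{i_1\dots i_j}v_{i_1}\cdots v_{i_j}$. A standard complex Gaussian vector is $\zeta=(g+\mathrm ig')/\sqrt2$, with $g,g'$ independent standard real Gaussian vectors. For an entire function $F(v)=\sum_jF_j(v)$ with symmetric coefficient tensors $F_j$, we use the Fock norm (Bargmann, 1961)
$$
\|F\|_{\mathcal F}^2=\mathbb E|F(\zeta)|^2=\sum_j j!\,\|F_j\|^2 .
$$

### 2.2 Model

Let $S_1,\dots,S_K\subset\mathbb R^d$ be unknown subspaces of dimension $r$, where $1\le r<d$, with projections $P_1,\dots,P_K$.

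**Observations.** We observe independent points
$$
x\sim\sum_{k=1}^K w_k\,N(0,P_k),\qquad w_k\ge w, \tag{1}
$$
without their labels. The algorithm knows $r$ and $w$. Note that $K\le1/w$. A uniform point on the unit sphere of $S_k$ becomes a draw from $N(0,P_k)$ when multiplied by an independent $\chi_r$ variable, so the spherical and Gaussian models are equivalent.

**Computation.** We work with exact real arithmetic. Elementary functions, Gaussian sampling and eigendecompositions of matrices of polynomial size are available as primitives.

## 3 Main Results

**Theorem 1.** *Under the model of Section 2.2, suppose that $\|P_k-P_l\|_F\ge\delta$ for all $k\ne l$, where $0<\delta\le1$. Given $\delta$ and $\eta\in(0,1)$, there is an algorithm that uses*
$$
\operatorname{poly}\big(d,\ 1/w,\ 1/\eta,\ \log(2/\delta)\big)
$$
*samples and operations and returns exactly the set $\{S_1,\dots,S_K\}$ with probability at least $1-\eta$. The degree of the polynomial is an absolute constant.*

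The proof, given in Appendix A, has three parts.

First, we improve a projection $P$ that is not yet close to any $P_k$. If $y,y'$ are independent centered Gaussian vectors with the same covariance, every nonconstant homogeneous polynomial of $y+\mathrm iy'$ has mean zero. We construct one polynomial whose mean is large whenever the two points come from subspaces that are far apart at the current scale. This gives a test for pairs of points, and PCA on the accepted points gives a better $P$.

Second, at logarithmic distance single points no longer carry enough information for this test. We then use the Fourier transform of the data, which is large near the normal spaces $S_k^\perp$. We locate its peaks and use them to correct $\xi$.

Third, an accurate normal vector lets us discard some components and lower the ambient dimension by one. After $d-r$ such steps, one subspace remains.

We record two consequences.

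**Corollary 1 (Semi-random model).** *Let the subspaces be as in Theorem 1. Suppose that we are given $N$ independent points, of which $N_k\ge wN$ are uniform on the unit sphere of $S_k$, with $\sum_kN_k=N$. If $N\ge\operatorname{poly}(d,1/w,1/\eta,\log(2/\delta))$, then all $N$ points can be clustered correctly in polynomial time with probability at least $1-\eta$.*

**Corollary 2 (Hyperplanes).** *Let $n_1,\dots,n_K$ be unit vectors with $\|n_k\pm n_l\|\ge\delta$ for $k\neq l$. They can be recovered up to sign from $\sum_kw_kN(0,I-n_kn_k^\top)$ at the cost stated in Theorem 1.*

**Conditions on the subspaces.** The subspaces may intersect in dimension $r-1$, and their separation may be exponentially small. For example, take $K=d$ equally weighted subspaces of codimension $\lfloor\sqrt d\rfloor$. Every affinity tends to one, and each cluster holds far less than a fraction $r/d$ of the points. The algorithms for hyperplanes do not apply either. Theorem 1 covers every such arrangement.

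**Conditions on the data.** The proof uses that the points are noiseless and isotropic within each subspace, and that the dimensions are equal. The degree of the polynomial is large, and we do not claim that the algorithm is practical.

## 4 Concluding Remarks

We have shown that noiseless semi-random subspace clustering with equal dimensions is solvable in polynomial time for every arrangement. Affinity conditions are therefore not needed for computational tractability in this model. It remains open whether the same holds for subspaces of different dimensions, and how much additive noise can be tolerated.

## Appendix A. Proof of Theorem 1

Put $\Lambda=\log(2d/w)$. Let $H$ be the smallest even integer with $H\ge C_0\Lambda$, where $C_0$ is a sufficiently large absolute constant. For a rank-$r$ projection $P$ and a vector $\xi$, define
$$
\operatorname{cost}_k(P,\xi)=\operatorname{tr}(P^\perp P_k)+\|P_k\xi\|^2,\qquad \operatorname{cost}=\min_k\operatorname{cost}_k .
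$$
A procedure is *efficient* if it uses $\operatorname{poly}(d,1/w,1/\eta)$ samples and operations. Every call uses fresh samples.

The next three statements hold for any mixture (1), even if some subspaces coincide. Their proofs are deferred to Appendix C.

**Proposition 1 (Improving the projection).** *Given $P$ and an even integer $h\in[H,H+2d]$, one can efficiently compute a list of rank-$r$ projections with the following property. For each fixed $k$ with $\operatorname{tr}(P^\perp P_k)\le h$, with probability at least $1-\eta$ the list contains $P'$ with $\operatorname{tr}(P'^\perp P_k)\le h/16$.*

**Proposition 2 (Improving the vector).** *Given $(P,\xi)$, one can efficiently compute a list of vectors with the following property. For each fixed $k$ with $\operatorname{cost}_k(P,\xi)\le H$, with probability at least $1-\eta$ the list contains*

*(a) a unit vector $e$ with $\|P_ke\|\le1/50$, and*

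*(b) a vector $v$ with $\|v-P_k\xi\|\le\sqrt H/50$.*

**Lemma 1 (Selection).** *Let $h\ge H$. Given a list of polynomially many pairs $(P,\xi)$, one of which has cost at most $h/8$, one can efficiently select a pair of cost at most $h$ with probability at least $1-\eta$.*

Together they produce an accurate normal vector.

**Lemma 2.** *For any mixture (1) and integer $n\ge1$, one can find a unit vector $e$ with $\min_k\|P_ke\|\le2^{-n}$, with probability at least $1-\eta$, using $\operatorname{poly}(d,1/w,1/\eta,n)$ samples and operations.*

*Proof.* We divide the failure probability among the $O(n+\log d)$ calls below.

Start with any $P$, with $\xi=0$, and with the smallest $h=2^jH$, $j\ge0$, that is at least $r$. The cost is at most $h$. Proposition 1 followed by Lemma 1 gives a pair of cost at most $h/2$. Repeat until the bound is $H$.

Next apply both propositions and form all pairs $(P',5\sqrt H e)$, with $e$ a unit vector in the second list. One of them has cost at most $H/16+H/100\le H/8$. Lemma 1 selects a pair with cost at most $H$ and $\|\xi\|=5\sqrt H$.

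Now repeat the following step $n$ times. Apply both propositions, and form all pairs $(P',2(\xi-v))$ with $\|v\|\le2\sqrt H$. For an index $k$ attaining the current cost, one pair has $\operatorname{cost}_k\le H/16+4H/2500\le H/8$. Lemma 1 therefore selects a pair $(P',\xi')$ of cost at most $H$. Whichever pair it selects,
$$
\|\xi'\|-4\sqrt H\ge2\big(\|\xi\|-4\sqrt H\big).
$$
At the end, $\|\xi\|\ge2^n\sqrt H$ and $\|P_k\xi\|\le\sqrt H$ for some $k$. Return $\xi/\|\xi\|$. ∎

We now prove the theorem. Set $\eta'=\eta w/(10d)$, $m=\lceil1/(w\eta')\rceil$ and $\varepsilon=(\delta\eta w/2d)^{C_1}$, with $C_1$ a large constant. Let $n=\lceil(2m+1)\log_2(1/\varepsilon)\rceil$.

To recover one new subspace, we run stages $j=0,\dots,d-r$. At stage $j$ we hold a subspace $E$ of dimension $d-j$, with projection $P_E$, and a filter on points. We maintain that there is a nonempty set $\mathcal K$ of unrecovered labels such that:

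1. $\|P_E^\perp P_k\|_F^2\le j\varepsilon^2$ for all $k\in\mathcal K$.
2. Except with probability $j\varepsilon$, a fresh point passes the filter if and only if its label is in $\mathcal K$.

Initially $E=\mathbb R^d$, and the filter rejects the points that lie in a subspace already recovered.

For $k\in\mathcal K$, the covariance $P_EP_kP_E$ has $r$ nonzero eigenvalues $1-\sigma_i$, with $\sigma_i\ge0$ and $\sum_i\sigma_i\le d\varepsilon^2$. Hence the law of $P_Ex$, for a point $x$ that passes the filter, is within total variation $Cd\varepsilon/w$ of a mixture (1) in $E$. That mixture has subspaces $P_ES_k$, $k\in\mathcal K$, and weights at least $w$.

If $j<d-r$, run Lemma 2 on these points with failure probability $\eta'$. It uses at most $N_0=\operatorname{poly}(d,1/w,1/\eta,\log(1/\varepsilon))$ of them, and we may assume $N_0\ge r$. For large $C_1$ we have $CN_0d\varepsilon/w\le\eta'$. By Markov's inequality, $2N_0/(w\eta')$ unfiltered points suffice except with probability $\eta'$.

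Except with probability $3\eta'$, we thus obtain a unit vector $e\in E$ whose projection onto some $P_ES_k$, $k\in\mathcal K$, has norm at most $2^{-n}$. Since $\langle e,x\rangle=\langle e,P_Ex\rangle$, this gives $\|P_ke\|\le\varepsilon^{2m+1}$.

Choose $i$ uniformly from $\{1,\dots,m\}$. Except with probability $K/m\le\eta'$, none of the numbers $\|P_le\|$ lies in $(\varepsilon^{2i+1},\varepsilon^{2i-1}]$. Add the condition $|\langle e,x\rangle|\le\varepsilon^{2i}$ to the filter. With error probability at most $\varepsilon$, it holds exactly for the labels with $\|P_le\|\le\varepsilon^{2i+1}$. Restrict $\mathcal K$ to those labels and replace $E$ by $E\cap e^\perp$. Both invariants hold at stage $j+1$.

At the last stage $\dim E=r$, so any $k,l\in\mathcal K$ satisfy $\|P_k-P_l\|_F^2\le8d\varepsilon^2<\delta^2$. Thus $\mathcal K$ has one element $k$. Except with probability $2\eta'$, we obtain $r$ filtered points that span $S_k$.

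After each recovery, draw $\lceil w^{-1}\log(1/\eta')\rceil$ points and stop if all lie in recovered subspaces. A premature stop has probability at most $\eta'$. There are at most $1/w$ rounds, so the total failure probability is at most $(4d+3)\eta'/w\le\eta$. ∎

## Appendix B. Proofs of Corollaries 1 and 2

For Corollary 1, let $N_1$ be the sample size of Theorem 1 at failure probability $\eta/2$. Draw $N_1$ indices uniformly with replacement, and multiply the corresponding points by independent $\chi_r$ variables. An index repeats with probability at most $N_1^2/N\le\eta/2$. Outside this event the points can be coupled with an independent sample from (1), with $w_k=N_k/N$. Apply Theorem 1 and assign each point to the subspace that contains it, which is almost surely unique.

For Corollary 2, note that $\|P_k-P_l\|_F^2=2(1-\langle n_k,n_l\rangle^2)\ge2(1-|\langle n_k,n_l\rangle|)\ge\delta^2$. ∎

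## Appendix C. Other Proofs

### C.1 Standard facts

**(F1)** (Laurent and Massart, 2000.) If $X=\sum_ia_ig_i^2$ with $a_i\ge0$ and $g$ standard Gaussian, then each of the events $X\le\mathbb EX-2\|a\|\sqrt u$ and $X\ge\mathbb EX+2\|a\|\sqrt u+2\|a\|_\infty u$ has probability at most $e^{-u}$. In partic, if $x\sim N(0,P_l)$ and $\mu=\operatorname{tr}(P^\perp P_l)$, then $\mathbb P(\|P^\perp x\|^2\le\mu/2)\le e^{-\mu/16}$.

**(F2)** (Boucheron et al., 2013.) If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\log\mathbb Ee^f\le\mathbb Ef+L^2/2$. Each tail of $f-\mathbb Ef$ beyond $u$ has probability at most $e^{-u^2/2L^2}$.

**(F3)** (Halko et al., 2011, combined with (F2).) If $M$ is fixed and $G$ is a standard Gaussian matrix with $h$ columns, then $\|MG\|\le\|M\|_F+2\sqrt h\|M\|$ except with probability $e^{-h/2}$.

**(F4)** (Janson, 1997.) A Gaussian polynomial $f$ of degree at most $t$ satisfies $(\mathbb E|f|^q)^{1/q}\le(q-1)^{t/2}(\mathbb E|f|^2)^{1/2}$ for $q\ge2$.

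The last two facts follow by direct calculation.

**(F5)** Reweighting $y\sim N(0,\Sigma)$ by $e^{-\beta\|J^\top y\|^2/2}$ gives the measure
$$
\det(I+\beta J^\top\Sigma J)^{-1/2}\,N\big(0,\ \Sigma-\Sigma J(\beta^{-1}I+J^\top\Sigma J)^{-1}J^\top\Sigma\big).
$$
For $x\sim N(0,P_l)$ and the weight $e^{-\beta\|P^\perp x\|^2/2}$, choose an orthonormal basis $U$ of $S_l$ with $U^\top P^\perp U=\operatorname{diag}(\sigma_i)$. The total mass is then $\prod_i(1+\beta\sigma_i)^{-1/2}$, and the covariance is $U\operatorname{diag}((1+\beta\sigma_i)^{-1})U^\top$.

**(F6)** We have $|F(v)|\le e^{\|v\|^2/2}\|F\|_{\mathcal F}$. If $\deg F\le t$ and $\|e\|=1$, then $\|\partial_eF\|_{\mathcal F}\le\sqrt t\,\|F\|_{\mathcal F}$. For real $m$ and real symmetric $A$ with $\|A\|<1$,
$$
\big\|e^{m^\top v+v^\top Av/2}\big\|_{\mathcal F}^2=\det(I-A^2)^{-1/2}\exp\big(m^\top(I-A)^{-1}m\big).
$$

### C.2 Lemmas 3 and 4

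Both propositions rely on the next two lemmas. The first is a version of the iterative projection of Liu and Li (2022) and Diakonikolas and Kane (2024).

**Lemma 3.** *Let $\nu$ be a positive measure on $\mathbb R^n$, and let $\Psi_j=\int u^{\otimes j}d\nu$. Suppose that we can draw independent copies of $(\omega,z)\in\mathbb C\times\mathbb C^n$. Suppose also that, for a known $\lambda$,*

- *$\int\|u\|^{2j}d\nu\le\lambda^j$ for $0\le j\le t$;*
- *$\mathbb E[\omega z^{\otimes j}]=\Psi_j$ and $\mathbb E|\omega T(z)|^2\le\lambda^j\|T\|^2$ for all tensors $T$ of order $j\le2t$.*

*Then, at cost $\operatorname{poly}(n,t,1/\epsilon,1/\eta)$ and with probability at least $1-\eta$, we can compute representations of tensors $\hat\Psi_j$ with $\|\hat\Psi_j-\Psi_j\|\le\epsilon\lambda^{j/2}$ for all $j\le t$. Each value $\hat\Psi_j(v)$ can be computed at the same cost.*

*Proof.* Rescale so that $\lambda=1$. Put $\tau=\epsilon^2/(12t^2)$ and $M_j=\int u^{\otimes j}(u^{\otimes j})^\top d\nu$. This matrix is positive semidefinite with trace at most one.

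We construct matrices $V_j$ with at most $1/\tau$ orthonormal columns, starting from $V_0=1$. Given $V_{j-1}$, let $E_j=V_{j-1}\otimes I_n$. Estimate $E_j^\top M_jE_j$ to spectral error $\tau$ by averaging the real part of $\omega(E_j^\top z^{\otimes j})(E_j^\top z^{\otimes j})^\top$. The matrix has size at most $n/\tau$ and each entry has variance at most one, so polynomially many samples suffice.

Let $O_j$ consist of the eigenvectors of the estimate with eigenvalue at least $2\tau$, and set $V_j=E_jO_j$. By Weyl's inequality and the trace bound, there are at most $1/\tau$ of them. We store only the $O_j$, since
$$
V_j^\top v^{\otimes j}=O_j^\top\big((V_{j-1}^\top v^{\otimes(j-1)})\otimes v\big).
$$

The projection $D_i=E_iE_i^\top-V_iV_i^\top$ satisfies $\|D_iM_iD_i\|\le3\tau$, and $I-V_jV_j^\top=\sum_{i=1}^jD_i\otimes I$. View a unit tensor $T$ of order $j$ as an $n^{j-i}\times n^i$ matrix. By Cauchy–Schwarz,
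$$
|\langle T,(D_i\otimes I)\Psi_j\rangle|^2\le\int\|u\|^{2(j-i)}d\nu\int\|TD_iu^{\otimes i}\|^2d\nu\le3\tau .
$$
Hence $\|\Psi_j-V_jV_j^\top\Psi_j\|\le t\sqrt{3\tau}=\epsilon/2$. Finally, estimate $V_j^\top\Psi_j$ to error $\epsilon/2$ by a sample mean. ∎

**Lemma 4.** *Let $z=y+\mathrm iy'$ with independent $y\sim N(0,\Sigma)$ and $y'\sim N(0,\Sigma')$. For a tensor $T$ of order $j\ge1$,*
$$
\mathbb E|T(z)|^2\le(C\lambda)^j\|T\|^2,\qquad\lambda=j\|\Sigma+\Sigma'\|+\sqrt j\,\|\Sigma-\Sigma'\|_F .
$$

*Proof.* Let $A=\Sigma-\Sigma'$ and $N_i=\mathbb Ez^{\otimes i}$, so that $\sum_iN_i(v)/i!=e^{v^\top Av/2}$. With $u=j/(2\lambda)$ we have $u\|A\|\le1/2$. Then (F6) gives
$$
\sum_i\frac{u^i\|N_i\|^2}{i!}=\det(I-u^2A^2)^{-1/2}\le e^{u^2\|A\|_F^2}\le e^j .
$$
Thus $\|N_i\|^2\le e^j(2\lambda)^i$ for $i\le j$.

We may assume that $T$ is symmetric. Write $z=Gg$, with $g$ standard real Gaussian and $\|G\|^2=\|\Sigma+\Sigma'\|$. The Hermite expansion of $g\mapsto T(Gg)$ gives
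$$
\mathbb E|T(z)|^2=\sum_{i=0}^j\frac{\|\mathbb E\nabla_g^iT(Gg)\|^2}{i!}
\le\sum_{i=0}^j\binom ji^2i!\,\|G\|^{2i}\|N_{j-i}\|^2\|T\|^2\le(8e\lambda)^j\|T\|^2 .\qquad∎
$$

### C.3 Proof of Proposition 1

We need the following approximate positivity of even powers of complex quadratic forms.

**Lemma 5.** *Let $z$ be as in Lemma 4, let $A=\Sigma-\Sigma'$, and let $B$ be real symmetric. Suppose that $\|A\|$ and $\|A\|_F/\sqrt h$ are at most $\rho$, and that $\|B\|$ and $\|B\|_F/\sqrt h$ are at most $\rho'$. For even $s\le h$, the number $\mathbb E(z^\top Bz)^s$ is real and at least $-(C\rho\rho'\sqrt{sh})^s$. If $|\langle A,B\rangle|\ge8\rho\rho'\sqrt{sh}$, it is at least $(\langle A,B\rangle/2)^s$.*

*Proof.* Rescale so that $\rho=\rho'=1$. Put $\pi_m=\operatorname{tr}((AB)^m)$, so that $|\pi_m|\le h$. Replacing $B$ by $-B$ if necessary, assume $\pi_1\ge0$. By Wick's formula, the numbers $a_n=\mathbb E(z^\top Bz)^n/(2^nn!)$ satisfy
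$$
\sum_na_nu^n=\exp\Big(\sum_{m\ge1}\frac{\pi_mu^m}{2m}\Big),\qquad 2na_n=\sum_{m=1}^n\pi_ma_{n-m}.
$$

Suppose $\pi_1\ge8\sqrt{sh}$. We show by induction that $a_n\ge\pi_1a_{n-1}/(4n)>0$ for $1\le n\le s$. The induction hypothesis gives $0<a_{n-m}\le(4s/\pi_1)^{m-1}a_{n-1}$. The terms with $m\ge2$ therefore have total absolute value at most $(8sh/\pi_1)a_{n-1}\le\pi_1a_{n-1}/8$, which completes the step. It follows that $2^ss!\,a_s\ge(\pi_1/2)^s$.

Otherwise, the exponent has modulus at most $3s$ on the circle $|u|=\frac12\sqrt{s/h}$. Cauchy's estimate gives $2^ss!\,|a_s|\le(4e^3\sqrt{sh})^s$. ∎

Fix $k$ as in the proposition. We describe one efficient trial that succeeds with probability at least $w/16$. The list consists of the outputs of $\lceil16w^{-1}\log(1/\eta)\rceil$ independent trials.

Let $s$ be the smallest positive even integer with $(h/s)^s\ge e^{100\Lambda}$, and put $\kappa=h/s$. For large $C_0$, an even integer in $[100\Lambda,100\Lambda+2]$ satisfies this inequality. Together with minimality, this gives
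$$
s\le102\Lambda,\qquad\kappa\ge C_0/102,\qquad e^{100\Lambda}\le\kappa^s\le h^2e^{100\Lambda}. \tag{2}
$$
In particular, $(C\kappa)^{Cs}$ is polynomial in $d/w$. No constant $C$ or $c$ below depends on $C_0$, so we may take $\kappa$ larger than any of them. Write $h_l=\operatorname{tr}(P^\perp P_l)$ and $\rho_l=1+h_l/h$.

**Step 1: Sketching the residual.** Let $V$ be an orthonormal basis of the range of $P$. Let $\Xi\in\mathbb R^{d\times h}$ have independent $N(0,1/h)$ entries. Map each point to
$$
y=(a,b)=(V^\top x,\ \Xi^\top P^\perp x)\in\mathbb R^{r+h}.
$$
Let $\Sigma_l$ and $\Gamma_l$ be the covariances of $y$ and $b$ in component $l$. With probability at least $1-5K^2e^{-h/32}\ge1/2$, for all $l,l'$,
$$
\|\Gamma_l\|\le5\rho_l,\qquad\operatorname{tr}\Gamma_l\ge h_l/4,\qquad\|\Sigma_l-\Sigma_{l'}\|_F^2\ge\tfrac18\|P_l-P_{l'}\|_F^2. \tag{3}
$$

The first bound follows from (F3). For the others, split $\Xi=[\Xi_1,\Xi_2]$ into equal halves. By (F1), a fixed matrix $M$ satisfies $\|M\Xi_i\|_F^2\ge\|M\|_F^2/4$ except with probability $e^{-h/32}$. Apply this to $P_lP^\perp$ and to $V^\top(P_l-P_{l'})P^\perp$. Apply it twice to bound $\Xi_1^\top P^\perp(P_l-P_{l'})P^\perp\Xi_2$, a block that occurs twice in $\Sigma_l-\Sigma_{l'}$. This proves (3), on which we now condition.

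We have $\|\Sigma_l\|\le6\rho_l$. The matrix $I_r-V^\top P_lV$ has eigenvalues in $[0,1]$ and trace $h_l$. All other entries of $\Sigma_l$ lie in its last $h$ rows or columns. Hence
$$
\|\Sigma_l-\operatorname{diag}(I_r,0)\|_F\le9\rho_l\sqrt h. \tag{4}
$$

**Step 2: A positive measure.** Put $\beta=320s/h\le1$ and $\omega=e^{-\beta\|b\|^2/2}$. By (F5), reweighting by $\omega$ gives $\sum_l\tilde w_lN(0,\tilde\Sigma_l)$. The matrix $G_l=\Sigma_l-\tilde\Sigma_l$ has rank at most $h$ and satisfies
$$
0\preceq G_l\preceq\Sigma_l,\qquad\|G_l\|\le36\beta\rho_l^2. \tag{5}
$$
If $h_l\ge h$, then (3) and concavity of the logarithm give
$$
\log\det(I+\beta\Gamma_l)\ge\frac{\beta\operatorname{tr}\Gamma_l}{5\rho_l}\log(1+5\rho_l)\ge8s\log\rho_l .
$$
For every $l$, we also have $\log\det(I+\beta\Gamma_l)\le5\beta\rho_lh$. Therefore
$$
\sum_l\tilde w_l\rho_l^j\le2^j\quad(0\le j\le4s),\qquad\tilde w_l\ge we^{-800\rho_ls}. \tag{6}
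$$

Let $\Sigma_0=\operatorname{diag}(I_r,\beta^{-1}I_h)$ and $B_l=\Sigma_0-\tilde\Sigma_l$. We claim that $B_l\succeq0$. By (F5), $\tilde\Sigma_l$ is the conditional covariance of $y$ given $b+b'$, for an independent $b'\sim N(0,\beta^{-1}I_h)$. For $v=(v_a,v_b)$, subtracting the predictor $v_b^\top(b+b')$ from $v^\top y$ shows that
$$
v^\top\tilde\Sigma_lv\le\operatorname{Var}(v_a^\top a-v_b^\top b')\le\|v_a\|^2+\|v_b\|^2/\beta .
$$
This proves the claim. Moreover, $\|B_l\|\le1/\beta$ and $\operatorname{tr}B_l\le h_l+h/\beta+6\rho_lh\le8\rho_lh/\beta$.

Set $\nu=\sum_l\tilde w_lN(0,B_l)$. For an independent $g\sim N(0,\Sigma_0)$,
$$
\mathbb E\big[\omega e^{v^\top(g+\mathrm iy)}\big]=\sum_l\tilde w_le^{v^\top B_lv/2}=\int e^{v^\top u}d\nu .
$$
For $u\sim N(0,B_l)$ we have $\mathbb E\|u\|^{2j}\le(\operatorname{tr}B_l+2j\|B_l\|)^j$. Combining this bound, Lemma 4 and (6), we see that Lemma 3 applies to $(\omega,g+\mathrm iy)$ with $t=2s$ and $\lambda=Ch/\beta\le C\kappa^2s$. Here we used $\omega^2\le\omega$.

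**Step 3: A test polynomial.** Define
$$
Q(v)=\sum_{l,l'}\tilde w_l\tilde w_{l'}\big(v^\top(\tilde\Sigma_l-\tilde\Sigma_{l'})v\big)^s
=\sum_{j=0}^s(-1)^j\binom sj\frac{\Psi_{2j}(v)\,\Psi_{2s-2j}(v)}{(2j-1)!!\,(2s-2j-1)!!}.
$$
Let $\hat Q$ be the last expression with $\hat\Psi$ in place of $\Psi$. Since $(2j-1)!!\ge j!$, we have $\|\hat Q-Q\|_{\mathcal F}\le3\epsilon(8\lambda)^s$. Take $\epsilon=(C\kappa^2)^{-s}$. By (2), polynomial cost then suffices to ensure
$$
\|\hat Q-Q\|_{\mathcal F}\le s^s \tag{7}
$$
with probability at least $3/4$. We condition on this event too.

By (4) and (5), the matrix $B=\tilde\Sigma_l-\tilde\Sigma_{l'}$ has $\|B\|$ and $\|B\|_F/\sqrt h$ at most $\rho'=30\rho_l\rho_{l'}$. Apply (F6) to $uB$ with $u=\sqrt{s/h}/(2\rho')$, and keep the term of degree $2s$. This gives $\|(v^\top Bv)^s\|_{\mathcal F}\le(C\rho'\sqrt{sh})^s$. By (6) and (7),
$$
\|\hat Q\|_{\mathcal F}\le(Cs\sqrt\kappa)^s. \tag{8}
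$$

**Step 4: Testing a pair.** Let $Y(z)=\mathbb E_\zeta|\hat Q(z+\zeta)|^2$. Take $z=y_0+\mathrm iy$, where $y_0$ and $y$ are independent sketches from components $k$ and $l$.

If $l=k$, the real and imaginary parts of $z+\zeta$ have equal covariances of bounded norm. Lemma 4 and (8) give
$$
\mathbb EY(z)\le C^s\|\hat Q\|_{\mathcal F}^2\le s^{2s}\kappa^{1.1s}. \tag{9}
$$

Now let $\mathcal N=\{l:\|P_l-P_k\|_F^2\le h/200\}$, and suppose that $l\notin\mathcal N$ and $h_l\le8h$. By (3) and (4), the matrix $A=\Sigma_k-\Sigma_l$ satisfies $\|A\|\le C$ and $ch\le\|A\|_F^2\le Ch$. By (5), for large $\kappa$,
$$
\langle A,\tilde\Sigma_k-\tilde\Sigma_l\rangle\ge\|A\|_F^2-C\beta h\ge ch .
$$
Apply the second bound of Lemma 5 to the $(k,l)$ term of $Q$, and the first bound to all other terms. With (6), this gives
$$
\mathbb EQ(z)\ge w^2(cs\kappa)^s-(Cs\sqrt\kappa)^s.
$$
Lemma 4 and (7) give $\mathbb E|\hat Q(z)-Q(z)|\le(Cs\sqrt\kappa)^s$. Also, $w^2\ge\kappa^{-s/50}$ by (2), and $Y(z)\ge|\hat Q(z)|^2$. Hence
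$$
\mathbb EY(z)\ge s^{2s}\kappa^{1.8s}. \tag{10}
$$

To turn (10) into a tail bound, note that $Y(z)=\|\hat Q(z+\cdot)\|_{\mathcal F}^2$. By (F6), $\log Y$ is $2\sqrt{2s}$-Lipschitz. The covariance of $z$ has bounded norm, so (F2) gives $\mathbb E\log Y\ge\log\mathbb EY-Cs$. With $\theta=s^{2s}\kappa^{1.4s}$, it follows that
$$
\mathbb P(Y(z)\le4\theta)\le e^{-cs\log^2\kappa}\le e^{-100\Lambda}.
$$
For $l=k$, on the other hand, (9) gives $\mathbb P(Y(z)>\theta)\le\kappa^{-0.3s}\le e^{-30\Lambda}$.

By (F4), averaging over $C^se^{100\Lambda}$ draws of $\zeta$ gives an estimate $\hat Y(z)$ within a factor of two of $Y(z)$, except with probability $e^{-100\Lambda}$.

**Step 5: PCA on accepted points.** Draw one seed, with sketch $y_0$. With probability at least $w$ it comes from component $k$, which we now assume. For a fresh point $x$ with sketch $y$, define
$$
\chi=\mathbf 1\{\|P^\perp x\|^2\le4h\}\cdot\mathbf 1\{\hat Y(y_0+\mathrm iy)\le2\theta\}.
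$$
The first condition holds with probability at least $3/4$ in component $k$. By (F1), it holds with probability at most $e^{-h/2}$ when $h_l>8h$. Combine this with Step 4 and apply Markov's inequality over the seed. With probability at least $1/2$, the seed satisfies
$$
\mathbb E\chi\ge w/2,\qquad\mathbb P(\chi=1,\ \text{label}\notin\mathcal N)\le8e^{-100\Lambda}. \tag{11}
$$
Here and below, the seed is fixed.

Estimate $\mathbb E[\chi xx^\top]$ by a sample mean, to Frobenius error $w/d$ with probability at least $3/4$. The trial outputs the projection $P'$ onto the top $r$ eigenvectors of the estimate.

For $l\in\mathcal N$ we have $\operatorname{tr}(P_k^\perp P_l)\le h/400$. By (F1), such a component has $\|P_k^\perp x\|^2\le h/200$ except with probability $e^{-100\Lambda}$. The optimality of $P'$, (11) and Cauchy–Schwarz give
$$
\mathbb E\chi\|P'^\perp x\|^2\le\mathbb E\chi\|P_k^\perp x\|^2+w\le\frac h{200}\mathbb E\chi+6de^{-50\Lambda}+w\le\frac h{100}\mathbb E\chi .
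$$
By Markov's inequality, $\mathbb P(\chi=1,\ \|P'^\perp x\|^2\le h/50)\ge w/4$. By (11), some component $l\in\mathcal N$ therefore has $\|P'^\perp x\|^2\le h/50$ with probability at least $w/8>e^{-h/400}$. Fact (F1) forces $\operatorname{tr}(P'^\perp P_l)\le h/25$. Finally,
$$
\|P'-P_k\|_F\le\sqrt{2h/25}+\sqrt{h/200}=\sqrt{h/8},
$$
so $\operatorname{tr}(P'^\perp P_k)\le h/16$. The events on which we conditioned have joint probability at least $w/16$. ∎

### C.4 Proof of Proposition 2

The next lemma locates the points where a polynomial nearly attains the first bound of (F6). Its proof uses the Föllmer drift and the associated Itô calculation, as in Lehec (2013).

**Lemma 6.** *Let $F$ be a polynomial on $\mathbb C^n$ of degree at most $t$, with $\|F\|_{\mathcal F}\le1$, and let $1\le L\le R$. There is a randomized procedure, using $\operatorname{poly}(n,R,2^t)$ operations and evaluations of $F$, whose output $\hat m$ has the following property. For each fixed $m\in\mathbb R^n$ with $\|m\|^2\le R$ and $|F(m)|^2\ge e^{\|m\|^2-L}$,*
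$$
\mathbb P\big(\|\hat m-m\|\le4\sqrt L\big)\ge e^{-R}/8 .
$$

*Proof.* Identify $\mathbb C^n$ with $\mathbb R^{2n}$. Let $W_\tau$ be a Brownian motion with covariance $\tau I/2$. Put $f=1+|F|^2$, and define
$$
f_\tau(z)=\mathbb Ef(z+W_{1-\tau}),\qquad v_\tau(z)=\tfrac12\nabla\log f_\tau(z),\qquad X_\tau=\tau m+W_\tau .
$$
The function $f_\tau$ is a polynomial bounded below by one, and $\partial_\tau f_\tau+\frac14\Delta f_\tau=0$. Itô's formula gives
$$
\mathbb E\log f(X_1)-\log f_0(0)=\int_0^1\mathbb E\big[2\langle v_\tau(X_\tau),m\rangle-\|v_\tau(X_\tau)\|^2\big]d\tau
=\|m\|^2-\int_0^1\mathbb E\|v_\tau(X_\tau)-m\|^2d\tau .
$$

The law of $W_1$ is invariant under multiplication by unit complex numbers, and $u\mapsto\log|F(m+uW_1)|$ is subharmonic. Hence $\mathbb E\log f(X_1)\ge\log|F(m)|^2\ge\|m\|^2-L$. Since $f_0(0)\le2$, the last integral is at most $2L$. For $\tau$ uniform on $[0,1/2]$, we thus have $\|v_\tau(X_\tau)-m\|^2\le8L$ with probability at least $1/2$.

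The likelihood ratio of $(\tau,X_\tau)$ with respect to $(\tau,W_\tau)$ has second moment $\mathbb Ee^{2\tau\|m\|^2}\le e^R$. By Cauchy–Schwarz,
$$
\mathbb P\big(\|v_\tau(W_\tau)-m\|^2\le8L\big)\ge e^{-R}/4. \tag{12}
$$

The procedure draws $\tau$ and $z=W_\tau$. It then uses sample means to estimate the numerator and denominator of
$$
v_\tau(z)=\frac{\mathbb E[W_{1-\tau}f(z+W_{1-\tau})]}{(1-\tau)\,\mathbb Ef(z+W_{1-\tau})},
$$
where $z$ is held fixed. By (F4), $\mathbb Ef(z+W_{1-\tau})^4\le C^{t+1}f_\tau(z)^4$. With $M$ draws, both estimates have root mean square error at most $C^{t+1}\sqrt{n/M}\,f_\tau(z)$.

On the event in (12), $\|v_\tau(z)\|\le4\sqrt R$. So $M=\operatorname{poly}(n,R,2^t)$ gives error at most one in the ratio with probability at least $1/2$. Return the real part of the estimate. ∎

We now prove the proposition. Let $\beta$ be a sufficiently large absolute integer, and set $R=\beta^2H$ and $t=16R$. Then $e^{O(t)}$ is polynomial in $d/w$. Let $P_+$ be any projection of rank $r+1$ whose range contains that of $P$, and identify this range with $\mathbb R^{r+1}$.

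**Step 1: A positive measure.** Put $\omega=e^{-\beta\|P_+^\perp x\|^2/2}$. By (F5), reweighting by $\omega$ gives $\sum_lw_le^{-\psi_l}N(0,\tilde\Sigma_l)$, where
$$
\psi_l=\tfrac12\sum_i\log(1+\beta\sigma_{li}),\qquad\tilde\Sigma_l\preceq P_l .
$$
The matrix $D_l=I-P_+\tilde\Sigma_lP_+$ on $\mathbb R^{r+1}$ has eigenvalues
$$
1\quad\text{and}\quad\frac{(1+\beta)\sigma_{li}}{1+\beta\sigma_{li}},\quad i=1,\dots,r. \tag{13}
$$
In particular, $0\preceq D_l\preceq I$ and $\operatorname{tr}D_l\le1+4\psi_l$.

Given any $\xi_1\in\mathbb R^d$, put $m_l=-P_+\tilde\Sigma_l\xi_1$ and $\gamma_l=\xi_1^\top\tilde\Sigma_l\xi_1$. For $v\in\mathbb C^{r+1}$, define
$$
F(v)=e^{v^\top v/2}\,\mathbb E\big[\omega e^{\mathrm i(\xi_1+v)^\top x}\big]
=\sum_lw_le^{-\psi_l-\gamma_l/2}\,e^{m_l^\top v+v^\top D_lv/2}. \tag{14}
$$
This is the moment generating function of the positive measure $\nu=\sum_lw_le^{-\psi_l-\gamma_l/2}N(m_l,D_l)$. Since $\|m_l\|^2\le\gamma_l$, for $j\ge1$,
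$$
\int\|u\|^{2j}d\nu\le\sum_lw_le^{-\psi_l-\gamma_l/2}\big(C(\gamma_l+\psi_l+j)\big)^j\le(Cj)^j .
$$

Let $g$ be an independent standard Gaussian vector in $\mathbb R^{r+1}$. The pair $(\omega e^{\mathrm i\xi_1^\top x},\ g+\mathrm iP_+x)$ gives unbiased estimates of the moments of $\nu$. By Lemma 4 and $\omega^2\le\omega$, its second moment against a unit tensor of order $j$ is at most $\sum_lw_le^{-\psi_l}(C(j+\psi_l))^j\le(Cj)^j$.

Thus Lemma 3 applies with $\lambda=Ct$. Let $F_{\le t}$ be the Taylor polynomial of $F$ of degree $t$, and put $\hat F(v)=\sum_{j\le t}\hat\Psi_j(v)/j!$. Then $\|\hat F-F_{\le t}\|_{\mathcal F}^2\le\epsilon^2e^{\lambda}$. At polynomial cost, with probability at least $1/2$, we can therefore ensure
$$
\|\hat F-F_{\le t}\|_{\mathcal F}\le e^{-\beta H}/4. \tag{15}
$$

**Step 2: Bounding the Fock norm.** Let $\alpha=(\beta/(1+\beta))^{1/4}$. By Cauchy–Schwarz,
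$$
m_lm_l^\top\preceq\gamma_lP_+\tilde\Sigma_lP_+\preceq\gamma_l(I-\alpha^2D_l),
$$
so $m_l^\top(I-\alpha^2D_l)^{-1}m_l\le\gamma_l$. By (13),
$$
\det(I-\alpha^4D_l^2)^{-1/2}\le\det(I-\alpha^4D_l)^{-1/2}=(1+\beta)^{1/2}e^{\psi_l}.
$$
Applying (F6) to each term of (14), we obtain
$$
\|F(\alpha\,\cdot)\|_{\mathcal F}\le(1+\beta)^{1/4}\sum_lw_le^{-\psi_l/2}\le(1+\beta)^{1/4}. \tag{16}
$$
Since $\alpha^{-t}\le e^{t/(4\beta)}=e^{4\beta H}$, (15) and (16) give $\|\hat F\|_{\mathcal F}\le e^{5\beta H}$. For $\|v\|^2\le R$, (16) also bounds the Taylor remainder:
$$
|F(v)-F_{\le t}(v)|\le(1+\beta)^{1/4}\sum_{j>t}\Big(\frac{eR}{\alpha^2j}\Big)^{j/2}\le(1+\beta)^{1/4}2^{-t}\le e^{-\beta H}/4. \tag{17}
$$

**Step 3: Locating a correction.** Fix $k$ with $\operatorname{cost}_k(P,\xi)\le H$, so that $\psi_k\le\beta H/2$. Suppose that $v_*\in\mathbb R^{r+1}$ satisfies
$$
\|v_*\|^2\le R,\qquad\|P_k(\xi_1+v_*)\|^2\le2H. \tag{18}
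$$
All terms of (14) are positive at real points. Keeping only term $k$,
$$
F(v_*)\ge we^{\|v_*\|^2/2-\beta H/2-H}\ge e^{\|v_*\|^2/2-\beta H}.
$$
By (15), (17) and (F6), $|\hat F(v_*)|$ is at least half of the last expression. Lemma 6 thus applies to $e^{-5\beta H}\hat F$ with $L=13\beta H$. With probability at least $e^{-R}/16$ in total, we obtain $\hat v$ with
$$
\|\hat v-v_*\|\le15\sqrt{\beta H}. \tag{19}
$$

For part (a), take $\xi_1=0$. The range of $P_+$ has dimension $r+1$, so it contains a vector $v_*\in S_k^\perp$ of norm $\beta\sqrt H$. This vector satisfies (18). For large $\beta$, (19) shows that $e=\hat v/\|\hat v\|$ has $\|P_ke\|\le1/50$.

For part (b), let $m=\beta P_k\xi$, so that $\|m\|^2\le R$. Consider the event
$$
\|P_+^\perp(x_0-m)\|^2\le2H .
$$
By Markov's inequality, it has probability at least $1/2$ when $x_0\sim N(m,P_k)$. The likelihood ratio of $N(m,P_k)$ with respect to $N(0,P_k)$ has second moment at most $e^R$. Hence the event has probability at least $we^{-R}/4$ for a sample $x_0$ from (1).

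Draw such a sample and take $\xi_1=\beta\xi-P_+^\perp x_0$. On this event $v_*=-P_+m$ satisfies (18), because $P_k(\xi_1+v_*)=P_kP_+^\perp(m-x_0)$. Output $v=(P_+^\perp x_0-\hat v)/\beta$. By (19), for large $\beta$,
$$
\|v-P_k\xi\|\le\frac{\sqrt{2H}+15\sqrt{\beta H}}{\beta}\le\frac{\sqrt H}{50}.
$$

Neither trial uses knowledge of $k$, and each succeeds with probability at least $we^{-2R}/64$. Collecting the outputs of polynomially many independent trials of each kind proves the proposition. ∎

### C.5 Proof of Lemma 1

As in Chen et al. (2020), we use the Fourier transform to detect a component of small variance. Put $\beta=16\Lambda/h\le1$ and
$$
\Phi(P,\xi)=\mathbb E\Big[e^{-\beta\|P^\perp x\|^2/2}\cos\big(\sqrt\beta\,\xi^\top x\big)\Big].
$$
In (F5), the reweighted covariance lies between $P_l/2$ and $P_l$, and $\beta\sigma_i/2\le\log(1+\beta\sigma_i)\le\beta\sigma_i$. Therefore
$$
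w\,e^{-\beta\operatorname{cost}(P,\xi)/2}\le\Phi(P,\xi)\le e^{-\beta\operatorname{cost}(P,\xi)/4}.
$$
A pair of cost at most $h/8$ has $\Phi\ge e^{-2\Lambda}$. A pair of cost greater than $h$ has $\Phi\le e^{-4\Lambda}$. The integrand is bounded by one, so polynomially many samples estimate all values in the list to error $e^{-2\Lambda}/4$ with probability at least $1-\eta$. Select the pair with the largest estimate. ∎
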